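\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}{Remark}
\def\eqdef{\stackrel{\text{def}}{=}}

\title{A Contracting Potential for $\kappa\lambda$-Policy Iteration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\kappa\lambda$-Policy Iteration algorithm combines multiple-step greedy improvement with partial policy evaluation. Efroni, Dalal, Scherrer and Mannor bounded its asymptotic loss when both stages are noisy. Existing proofs of such bounds either solve several coupled recursions or construct a second, monotone run of the algorithm. We give a short proof that needs neither. We exhibit an explicit function of the current value estimate that controls the loss and contracts at every iteration, up to the noise. The contraction comes from the triangle inequality and the collinearity of three vectors. We recover the bound with the same constants, together with a finite-time version. The same collinearity shows that the algorithm also converges for $\lambda<\kappa$, a case its authors left open.
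\end{abstract}

\section{Introduction}

Policy Iteration (PI) is rarely run in its textbook form. Its evaluation stage is usually truncated, as in Modified PI \citep{puterman1978} and $\lambda$-PI \citep{ioffe1996}, and its improvement stage may look several steps ahead. The $\kappa\lambda$-PI algorithm of \citet{efroni2018} allows both: $\kappa\in[0,1]$ sets the depth of the improvement and $\lambda\in[\kappa,1]$ the depth of the evaluation. The main theorem of that work, Theorem~9, states that if the evaluation errors are at most $\epsilon$ and the improvement errors at most $\delta$, then the policies $\pi_k$ satisfy
\begin{equation}\label{eq:goal}
\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|_\infty\le\frac{2\xi\epsilon+\delta}{(1-\xi)^2},
\qquad\text{where}\quad \xi\eqdef\frac{(1-\kappa)\gamma}{1-\kappa\gamma}\in[0,\gamma].
\end{equation}

For Value Iteration (VI), a bound of this kind takes a few lines. The distance to $v^*$ contracts, noise increases it by a bounded amount, and it controls the loss. With partial evaluation the update need not be a contraction in any norm, and the values need not increase \citep[Section~4]{scherrer2012}. The known proofs are accordingly more involved.

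We show that the VI argument works once the distance to $v^*$ is replaced by the potential
\[
\Phi(v)=(1-\xi)\max_s\,(v^*-v)(s)+\max_s\,(v-T_\kappa v)(s),
\]
where $T_\kappa$ is the $\kappa$-optimal Bellman operator. Either term may grow during an exact iteration, but their sum shrinks by a factor $\xi$, for every $v$.

After fixing notation, we record two elementary properties of the operators in Section~\ref{sec:distance}, and deduce \eqref{eq:goal} in Section~\ref{sec:potential}. Next, Section~\ref{sec:small} extends the analysis to $\lambda<\kappa$. We end by comparing the proof with earlier ones and tracing the origin of its ingredients.

\section{Preliminaries}

Consider a Markov Decision Process (MDP) with finitely many states and actions and a discount factor $\gamma\in(0,1)$. Values are vectors indexed by the states. Inequalities and maxima of vectors are component-wise, a scalar added to a vector is added to each entry, and $\|\cdot\|$ is the max norm. A stationary, possibly randomized, policy $\pi$ has a reward vector $r^\pi$, a stochastic transition matrix $P^\pi$ and a Bellman operator $T^\pi v=r^\pi+\gamma P^\pi v$, whose fixed point is $v^\pi=(I-\gamma P^\pi)^{-1}r^\pi$.

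We use a single outside result \citep[Section~6.2]{puterman1994}: every finite MDP with a discount factor in $[0,1)$ has a stationary policy $\pi^*$ whose value $v^*=v^{\pi^*}$ satisfies
\begin{equation}\label{eq:bellman}
\forall\pi,\qquad v^\pi\le v^*\quad\text{and}\quad T^\pi v^*\le v^*.
\end{equation}

For $\kappa\in[0,1]$, the operators of \citet{efroni2018} are
\begin{equation}\label{eq:def}
T_\kappa^\pi v\eqdef(I-\kappa\gamma P^\pi)^{-1}\bigl(r^\pi+(1-\kappa)\gamma P^\pi v\bigr),
\qquad T_\kappa v\eqdef\max_\pi T_\kappa^\pi v.
\end{equation}
Thus $T_\kappa v$ is the optimal value of a surrogate MDP with discount factor $\kappa\gamma$ and rewards $r^\pi+(1-\kappa)\gamma P^\pi v$. The operator $T_\kappa^\pi$ is affine, and $T_1^\pi v=v^\pi$. Multiplying its definition by $I-\kappa\gamma P^\pi$ gives
\begin{equation}\label{eq:implicit}
y=T_\kappa^\pi v\quad\Longleftrightarrow\quad y=T^\pi\bigl((1-\kappa)v+\kappa y\bigr).
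\end{equation}
The same notation is used with $\lambda$ in place of $\kappa$.

Noisy $\kappa\lambda$-PI starts from an arbitrary $v_0$ and produces policies and values such that, for all $k\ge0$,
\begin{equation}\label{eq:alg}
\begin{aligned}
T_\kappa^{\pi_{k+1}}v_k&\ge T_\kappa v_k-\delta_{k+1}, &\qquad \|\delta_{k+1}\|&\le\delta,\\
v_{k+1}&=T_\lambda^{\pi_{k+1}}v_k+\epsilon_{k+1}, & \|\epsilon_{k+1}\|&\le\epsilon.
\end{aligned}
\end{equation}

\section{The One-Sided Distance and the Evaluation Step}\label{sec:distance}

In this section we describe the geometry of one iteration. We compare vectors by their \emph{one-sided distance}
\[
d(x,y)\eqdef\max_s\,\bigl(x(s)-y(s)\bigr)\le\|x-y\|.
\]
It is not symmetric and may be negative, but it obeys the triangle inequality $d(x,y)\le d(x,z)+d(z,y)$. \emph{Equality holds when $z$ lies on the segment between $x$ and $y$}, since then $x-z=\mu(x-y)$ and $z-y=(1-\mu)(x-y)$ for some $\mu\in[0,1]$.

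\begin{lemma}[One-sided contraction]\label{lem:contraction}
For all $x,y$ and $\pi$, both $d(T_\kappa^\pi x,T_\kappa^\pi y)$ and $d(T_\kappa x,T_\kappa y)$ are at most $\xi\,d(x,y)$. Moreover, $T_\kappa v^*=v^*$.
\end{lemma}
\begin{proof}
The matrix $(I-\kappa\gamma P^\pi)^{-1}=\sum_{j\ge0}(\kappa\gamma P^\pi)^j$ is non-negative with row sums $1/(1-\kappa\gamma)$, so the linear part of $T_\kappa^\pi$ is non-negative with row sums $\xi$. Hence $T_\kappa^\pi x\le T_\kappa^\pi y+\xi\,d(x,y)$, and we may maximize both sides over $\pi$. By \eqref{eq:bellman}, the vector $T_\kappa^\pi v^*-v^*=(I-\kappa\gamma P^\pi)^{-1}(T^\pi v^*-v^*)$ is non-positive, and it vanishes for $\pi=\pi^*$.
\end{proof}

The next lemma is all that we need to know about the evaluation step.

\begin{lemma}[Collinearity]\label{lem:line}
Let $u=T_\lambda^\pi v$, where $\lambda=\kappa+\mu(1-\kappa)$ for some real $\mu$. Then
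\[
u=(1-\mu)\,T_\kappa^\pi v+\mu\,T_\kappa^\pi u.
\]
In particular, if $\lambda\in[\kappa,1]$, then $u$ lies on the segment between $T_\kappa^\pi v$ and $T_\kappa^\pi u$.
\end{lemma}
\begin{proof}
Let $x=(1-\mu)v+\mu u$. Then $(1-\kappa)x+\kappa u=(1-\lambda)v+\lambda u$, so by \eqref{eq:implicit} the equations $u=T_\lambda^\pi v$ and $u=T_\kappa^\pi x$ are the same. The identity follows because $T_\kappa^\pi$ is affine. If $\lambda\in[\kappa,1]$, we can take $\mu\in[0,1]$.
\end{proof}

\section{The Potential and the Error Bound}\label{sec:potential}

In this section we prove \eqref{eq:goal}. In terms of $d$, the potential is
\[
\Phi(v)\eqdef(1-\xi)\,d(v^*,v)+d(v,T_\kappa v),
\]
and $\Phi(v^*)=0$. One computation shows both that it contracts and that it controls the loss.

\begin{lemma}[Contraction of the potential]\label{lem:step}
Let $\lambda\in[\kappa,1]$, and let $v$ and $\pi$ satisfy $T_\kappa^\pi v\ge T_\kappa v-\delta$. Then
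\[
\Phi(T_\lambda^\pi v)\le\xi\,\Phi(v)+\delta
\qquad\text{and}\qquad
(1-\xi)\|v^*-v^\pi\|\le\xi\,\Phi(v)+\delta.
\]
\end{lemma}
\begin{proof}
Write $F=T_\kappa^\pi$ and $u=T_\lambda^\pi v$. Using in turn Lemma~\ref{lem:line}, Lemma~\ref{lem:contraction} and the triangle inequality,
\[
d(Fv,u)+d(u,Fu)=d(Fv,Fu)\le\xi\,d(v,u)\le\xi\,d(v,Fv)+\xi\,d(Fv,u).
\]
That is,
\begin{equation}\label{eq:key}
(1-\xi)\,d(Fv,u)+d(u,Fu)\le\xi\,d(v,Fv).
\end{equation}
Consequently,
\begin{align}
(1-\xi)\,d(v^*,u)+d(u,Fu)
&\le(1-\xi)\,d(v^*,Fv)+\xi\,d(v,Fv)\label{eq:one}\\
&\le(1-\xi)\,d(v^*,T_\kappa v)+\xi\,d(v,T_\kappa v)+\delta\label{eq:two}\\
&\le\xi\,\Phi(v)+\delta.\label{eq:three}
\end{align}
Here \eqref{eq:one} follows from \eqref{eq:key} and $d(v^*,u)\le d(v^*,Fv)+d(Fv,u)$, \eqref{eq:two} from $Fv\ge T_\kappa v-\delta$, and \eqref{eq:three} from $d(v^*,T_\kappa v)\le\xi\,d(v^*,v)$, which holds by Lemma~\ref{lem:contraction}.

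Since $Fu\le T_\kappa u$, the left-hand side of \eqref{eq:one} is at least $\Phi(u)$, which proves the first claim. The hypothesis on $\pi$ does not involve $\lambda$, so the same inequalities hold with $\lambda=1$. Then $u=v^\pi$, and $Fu=u$ by \eqref{eq:implicit}. As $v^\pi\le v^*$, the left-hand side becomes $(1-\xi)\|v^*-v^\pi\|$.
\end{proof}

The theorem now follows as it does for VI.

\begin{theorem}[{\citealp[Theorem~9]{efroni2018}}, with a finite-time term]\label{thm:main}
Let $\kappa\in[0,1]$ and $\lambda\in[\kappa,1]$. Every run of \eqref{eq:alg} satisfies, for all $k\ge1$,
\[
\|v^*-v^{\pi_k}\|\le\frac{2\xi\epsilon+\delta}{(1-\xi)^2}+\frac{2\xi^k}{1-\xi}\|v^*-v_0\|.
\]
In particular,
\[
\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|\le\frac{2\xi\epsilon+\delta}{(1-\xi)^2}
=\frac{2\gamma(1-\kappa)(1-\kappa\gamma)\epsilon+(1-\kappa\gamma)^2\delta}{(1-\gamma)^2}.
\]
\end{theorem}
\begin{proof}
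By Lemma~\ref{lem:contraction}, adding a vector $e$ to $v$ moves $T_\kappa v$ by at most $\xi\|e\|$. It therefore increases the two terms of $\Phi$ by at most $(1-\xi)\|e\|$ and $(1+\xi)\|e\|$, so $\Phi(v+e)\le\Phi(v)+2\|e\|$. Together with $\Phi(v^*)=0$ and the first claim of Lemma~\ref{lem:step}, this gives
\[
\Phi(v_0)\le2\|v^*-v_0\|,\qquad \Phi(v_{k+1})\le\xi\,\Phi(v_k)+2\epsilon+\delta.
\]
Applying the second claim of that lemma and unrolling the recursion,
\[
(1-\xi)\|v^*-v^{\pi_k}\|\le\xi\,\Phi(v_{k-1})+\delta\le2\xi^k\|v^*-v_0\|+\xi\,\frac{2\epsilon+\delta}{1-\xi}+\delta.
\]
The last two terms sum to $(2\xi\epsilon+\delta)/(1-\xi)$. The expression in terms of $\gamma$ follows from $1-\xi=(1-\gamma)/(1-\kappa\gamma)$.
\end{proof}

Without noise, the values converge as well.

\begin{corollary}\label{cor:exact}
If $\epsilon=\delta=0$, then $v^{\pi_k}\to v^*$ and $v_k\to v^*$.
\end{corollary}
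\begin{proof}
The first limit is Theorem~\ref{thm:main}. By \eqref{eq:implicit} and Lemma~\ref{lem:contraction}, applied with $\lambda$ in place of $\kappa$, the operator $T_\lambda^{\pi_k}$ fixes $v^{\pi_k}$ and is a $\gamma$-contraction. Hence $\|v_k-v^*\|\le\gamma\|v_{k-1}-v^*\|+2\|v^*-v^{\pi_k}\|$, which gives the second limit.
\end{proof}

\begin{remark}\label{rem:mpi}
The evaluation step enters the proof of Theorem~\ref{thm:main} only through \eqref{eq:key}. That inequality also holds for $u=F^mv$ with $m\ge1$: writing $b=d(v,Fv)$, we have $d(Fv,u)\le\sum_{j=1}^{m-1}\xi^jb$ and $d(u,Fu)\le\xi^mb$. Its left-hand side is convex and continuous in $u$, so it holds for every weighted average of these vectors. The theorem thus covers all such evaluation steps, even if they change between iterations. For $\kappa=0$, these are Modified PI and the optimistic PI of \citet{thiery2010}.
\end{remark}

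\section{$\kappa\lambda$-PI with $\lambda<\kappa$}\label{sec:small}

\citet[Section~5]{efroni2018} asked whether the algorithm remains meaningful when the evaluation is shallower than the improvement. It does. For $\lambda<\kappa<1$ the three vectors of Lemma~\ref{lem:line} are still collinear, but $\mu$ is negative, so they appear in a different order. The cost is that one of the two factors $1-\xi$ becomes $1-\xi_\lambda$, where $\xi_\lambda\eqdef\frac{(1-\lambda)\gamma}{1-\lambda\gamma}$. The proof is in Appendix~\ref{app:small} and is not needed for Theorem~\ref{thm:main}.

\begin{theorem}\label{thm:small}
Let $0\le\lambda<\kappa\le1$. Every run of \eqref{eq:alg} satisfies
\[
\limsup_{k\to\infty}\|v^*-v^{\pi_k}\|\le\frac{2\xi\epsilon+\delta}{(1-\xi)(1-\xi_\lambda)}.
\]
If $\epsilon=\delta=0$, then $v^{\pi_k}\to v^*$ and $v_k\to v^*$.
\end{theorem}

\section{Relation to Existing Works}

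We know of two earlier routes to bounds of the form \eqref{eq:goal}. The first treats $\kappa=0$. It is due to \citet{thiery2010} and was developed by \citet{scherrer2012} and \citet[Section~2.5.2]{bertsekas2018}; see \citet{scherrer2013} for $\lambda$-PI. It follows three sequences: the Bellman residual, the distance from $v^*$ to the estimate, and the gap between the estimate and the value of the current policy. The recursion for the first is solved and substituted into the other two, and the evaluation depth cancels only at the end. Here there is one scalar recursion, and $\lambda$ has already disappeared in \eqref{eq:key}. The first route does give component-wise and $L_p$ bounds, which ours does not. For Modified PI it also gives the finite-time term of Theorem~\ref{thm:main} \citep[Remark~2]{scherrer2012}.

The second route is that of \citet{efroni2018}. They lower the initial value and every noise vector by suitable constants, argue that the modified run generates the same policies, and prove by induction that its residual keeps one sign. This uses the commutation of $T_\kappa^\pi$ with $T_\lambda^\pi$ (their Proposition~13). They then expand $T_\lambda^\pi$ in powers of $T_\kappa^\pi$ (their Lemma~8) and bound two series term by term. \citet{efroni2019} shortened this argument for $h$-step lookahead, which includes the case $\kappa=0$, and theirs is the simplest earlier proof we know. It retains the modified run, the invariance argument, the sign induction and the series for $T_\lambda^\pi$. Our proof has none of these steps, because Lemma~\ref{lem:step} holds for every $v$, whatever the sign of its residual.

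Several ingredients are borrowed. The fixed-point form \eqref{eq:implicit}, and hence the case $\kappa=0$ of Lemma~\ref{lem:line}, is due to \citet{ioffe1996}. Lemmas~\ref{lem:contraction} and~\ref{lem:line} are one-sided and implicit counterparts of Lemmas~4 and~8 of \citet{efroni2018}, and the change of parameter $\lambda=\kappa+\mu(1-\kappa)$ is theirs. Contraction with respect to a signed maximum is the ``semilinear monotonic contraction'' of \citet{bertsekas2018}. Finally, $\Phi(v)/(1-\xi)=d(v^*,v-c)$ with $c=d(v,T_\kappa v)/(1-\xi)$. For $\kappa=0$, the vector $v-c$ is the lower bound on $v^*$ of \citet{macqueen1966}, and $c$ is the constant traditionally used to shift the initial value \citep{ioffe1996,efroni2019,liu2025}. To our knowledge, the new points are the use of $\Phi$ as a potential along the unmodified run, the derivation of \eqref{eq:key} from collinearity, and Theorem~\ref{thm:small}.

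\section{Discussion and Future Work}

Inequality~\eqref{eq:key} explains why the bound \eqref{eq:goal} does not depend on $\lambda$. A deeper evaluation may take the estimate further below $T_\kappa^\pi v$, but it then leaves less room for the residual, and the weights in $\Phi$ balance the two effects. Two questions seem natural. The first is whether the factor $1-\xi_\lambda$ in Theorem~\ref{thm:small} is necessary. The second is whether a weighted version of $\Phi$ can shorten the $L_p$ analyses in the same way.

\appendix

\section{Proof of Theorem~\ref{thm:small}}\label{app:small}

If $\kappa=1$, the improvement step reads $v^{\pi_k}\ge v^*-\delta_k$ and the bound is immediate. Assume $\kappa<1$. As potential we take the expression in \eqref{eq:two},
\[
\Psi(v)\eqdef(1-\xi)\,d(v^*,T_\kappa v)+\xi\,d(v,T_\kappa v).
\]
Fix $k$ and write $v=v_k$, $\pi=\pi_{k+1}$, $F=T_\kappa^\pi$, $u=T_\lambda^\pi v$ and $y=T_\kappa u$. Inequalities \eqref{eq:one}--\eqref{eq:two}, applied with evaluation parameter $1$ as at the end of the proof of Lemma~\ref{lem:step}, give
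\begin{equation}\label{eq:loss}
(1-\xi)\|v^*-v^{\pi_{k+1}}\|\le\Psi(v_k)+\delta.
\end{equation}

We apply Lemma~\ref{lem:line} with $\mu=(\lambda-\kappa)/(1-\kappa)$. Since $Fu\le y$ and $\lambda<\kappa$,
\[
(1-\kappa)u=(1-\lambda)Fv+(\lambda-\kappa)Fu\ge(1-\lambda)Fv+(\lambda-\kappa)y.
\]
Hence, for every policy $\sigma$,
\[
y\ge T^\sigma\bigl((1-\kappa)u+\kappa y\bigr)\ge T^\sigma\bigl((1-\lambda)Fv+\lambda y\bigr).
\]
The first relation is \eqref{eq:bellman} for the surrogate MDP whose optimal value is $y$, and the second is the monotonicity of $T^\sigma$. Rearranged, this reads $(I-\lambda\gamma P^\sigma)y\ge r^\sigma+(1-\lambda)\gamma P^\sigma Fv$. Multiplying by the non-negative matrix $(I-\lambda\gamma P^\sigma)^{-1}$ and maximizing over $\sigma$ yields $y\ge T_\lambda Fv$.

Now use Lemma~\ref{lem:contraction} with $\lambda$ in place of $\kappa$. As $v^*=T_\lambda v^*$ and $u\le T_\lambda v$, we obtain
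\[
d(v^*,y)\le\xi_\lambda\,d(v^*,Fv),\qquad d(u,y)\le\xi_\lambda\,d(v,Fv).
\]
Averaging these with weights $1-\xi$ and $\xi$, and using $Fv\ge T_\kappa v-\delta$, gives $\Psi(u)\le\xi_\lambda(\Psi(v)+\delta)$. Adding $\epsilon_{k+1}$ to $u$ increases the two terms of $\Psi$ by at most $(1-\xi)\xi\epsilon$ and $\xi(1+\xi)\epsilon$, which sum to $2\xi\epsilon$. Therefore
\[
\Psi(v_{k+1})+\delta\le\xi_\lambda\bigl(\Psi(v_k)+\delta\bigr)+2\xi\epsilon+\delta.
\]
Thus $\limsup_k(\Psi(v_k)+\delta)\le(2\xi\epsilon+\delta)/(1-\xi_\lambda)$, and \eqref{eq:loss} gives the bound.

For $\epsilon=\delta=0$ and any $\kappa$, the bound gives $v^{\pi_k}\to v^*$. The limit $v_k\to v^*$ then follows as in Corollary~\ref{cor:exact}, where this step does not use $\lambda\ge\kappa$. \qed

\end{document}
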